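# The number of terms in sparse composite likelihood equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite likelihood (CL) methods replace an intractable likelihood by a weighted combination of $m$ low-dimensional ones. Huang and Ferrari choose the weights by minimizing an $\ell_1$-penalized estimate of the distance to the full score. They show that at most $np\wedge m$ weights are non-zero, where $n$ is the sample size and $p$ the number of parameters. This paper asks how many terms the procedure actually keeps. When the information is bounded and the penalty is fixed, the answer is $O_p(\sqrt{n\log m})$, even if all the population weights are non-zero. This holds for smooth non-degenerate sub-likelihoods with arbitrary latent dependence, with no assumption of sparsity or on the eigenvalues of the score covariance. For normal location models we find the sharp dependence on the Fisher information, and for exchangeable normal variates we find the exact asymptotic number of terms. An example with angular data shows that without non-degeneracy almost $np$ terms can be selected.

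## 1 Introduction

Composite likelihood inference goes back to Besag (1974) and Lindsay (1988). It is used when the joint density of the data is out of reach but many low-dimensional margins or conditionals are available; Varin et al. (2011) give a survey. The cost of solving the CL equations grows with the number of sub-likelihoods they contain, so this number is a basic feature of any method that selects them.

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of a $d$-vector $X$ whose law depends on $\theta\in\mathbb R^p$, with true value $\theta^*$. Write $E_{F_n}$ for the sample average, $u^{ML}$ for the full score, and $u_1,\dots,u_m$ for the sub-likelihood scores. A composition rule $w\in\mathbb R^m$ defines the equations
$$
E_{F_n}u(\theta,w)=0,\qquad u(\theta,w)=\sum_{j=1}^m w_ju_j(\theta).
$$
Huang and Ferrari (2017) take as their target a minimizer $w^*_\lambda$ of
$$
\tfrac12E\|u^{ML}(\theta^*)-u(\theta^*,w)\|_2^2+\lambda\|w\|_1. \tag{1}
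$$
Their truncation step (T-Step) minimizes an empirical version of (1) and returns a rule $\hat w_\lambda$. Their theory concerns problems in which $m$ is large while the total information $m^*=E\|u^{ML}(\theta^*)\|_2^2$ grows slowly.

The available guarantee on the number $N$ of non-zero elements of $\hat w_\lambda$ is the rank bound $N\le np\wedge m$ (Huang and Ferrari, 2017, Theorem 3.2; 2021, Theorem 1). Their exchangeable normal example shows why more is hard to say. There, all $m$ elements of $w^*_\lambda$ are equal, so the penalty removes nothing from the population rule until it removes everything. The authors suggest that the empirical rule then picks scores at random, but do not determine how many.

We show that sampling noise alone reduces the number to about $\sqrt n$. Our main results are the following.

- For general smooth models, including pairwise likelihoods, $N=O_p(\sqrt{n\log m})$ if $m^*$ and $1/\lambda$ are bounded (Theorem 3.2). When $w^*_\lambda$ is spread out and the score covariance is non-degenerate, this is sharp up to a factor $\log m$ (Corollary 3.3).
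- In the normal location model, $N=O_p(\lambda^{-1}\sqrt{m^*n\log m})$ for all $\lambda$ outside a neighborhood of a single value, with no condition on the eigenvalues of the covariance (Theorem 4.1).
- In the exchangeable normal model with $m/\sqrt n\to\infty$, we have $N\sim\beta\{2n\log(m/\sqrt n)\}^{1/2}$ for an explicit constant $\beta$ (Theorem 4.2).

The closest earlier work concerns regression. The rank bound has a lasso counterpart (Tibshirani, 2013). Bounds in terms of the true sparsity require a sparse target and control of sparse eigenvalues (Meinshausen and Yu, 2009; Belloni and Chernozhukov, 2013), and neither is available here. Bellec (2025) dispenses with sparsity in a regime where the active set is measured on the scale $n$. Slawski and Hein (2013) study the active set of non-negative least squares for equicorrelated designs. Kercheval and Sowunmi (2026) count the assets in a long-only minimum variance portfolio for a given one-factor covariance.

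Our starting point is the identity of Stein (1981) and Efron (1986) between degrees of freedom and optimism. With Gaussian responses, it expresses the expected size of an active set as a covariance between noise and fit (Meyer and Woodroofe, 2000; Tibshirani and Taylor, 2012; see also Bellec and Zhang, 2021). For regression over an $\ell_1$-ball, Hölder's inequality then gives a bound of order $\sqrt{n\log m}$ at once. The T-Step, however, has no response variable. Its linear term is the diagonal of its own random Gram matrix, and the scores need not be normal. The regression identity does not apply, and Section 4.4 shows that the square-root bound can in fact fail. We replace the identity by an inequality for a certain trace, and identify conditions under which this trace is proportional to $N$ or larger.

Section 2 describes the T-Step and the asymptotic framework. Section 3 proves the general bounds, Section 4 treats special models, and Section 5 discusses what remains open. Three technical lemmas are proved in the Appendix.

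## 2 Main methodology

### 2.1 The T-Step and its active set

Let $S(\theta)$ be the $m\times m$ matrix with entries $u_j(\theta)^Tu_k(\theta)$, let $V=ES(\theta^*)$, and put
$$
\ell(\theta,w)=\tfrac12w^TS(\theta)w-\mathrm{diag}\{S(\theta)\}^Tw,\qquad c(\theta,w)=\mathrm{diag}\{S(\theta)\}-S(\theta)w .
$$
At $\theta^*$ we have $E(u_j^Tu^{ML})=V_{jj}$. Hence (1) equals $m^*/2+Q(w)$, where $Q(w)=E\ell(\theta^*,w)+\lambda\|w\|_1$. Given a preliminary value $\theta$, the T-Step minimizes
$$
\hat Q(w)=E_{F_n}\ell(\theta,w)+\lambda\|w\|_1 .
$$

We drop the subscript $\lambda$ from $w^*$ and $\hat w$, and write $\hat S=E_{F_n}S(\theta)$, $\hat c(w)=E_{F_n}c(\theta,w)$ and $q=w^{*T}Vw^*$. If $\hat Q$ has several minimizers, $\hat w$ is a measurable choice of one with fewest non-zero elements. Set $\hat{\mathcal E}=\{j:\hat w_j\ne0\}$ and $N=|\hat{\mathcal E}|$. An index set used as a subscript denotes a sub-vector or principal sub-matrix.

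The Karush–Kuhn–Tucker conditions are
$$
|\hat c_j(\hat w)|\le\lambda\ \text{ for all } j,\qquad \hat c_j(\hat w)=\lambda\,\mathrm{sign}(\hat w_j)\ \text{ for } j\in\hat{\mathcal E}. \tag{2}
$$
The same conditions hold for $Ec(\theta^*,w^*)$ and $w^*$. The matrix $\hat S_{\hat{\mathcal E}}$ is non-singular. Otherwise, by (2), we could move $\hat w$ along a null vector without changing $\hat Q$ until one more element vanished.

### 2.2 Asymptotic framework and the preliminary estimator

The information captured by the best composite score is
$$
m^\circ=\sup_w\{2\,\mathrm{diag}(V)^Tw-w^TVw\}\le m^* .
$$
Optimizing over multiples of $w$ gives
$$
|\mathrm{diag}(V)^Tw|\le(m^\circ\,w^TVw)^{1/2}. \tag{3}
$$
The model may change with $n$, but $p$ is fixed. We assume throughout that $m\ge3$, $0<\lambda\le1$, and
$$
K\log m=n^{o(1)},\qquad\text{where } K=(1+m^\circ)/\lambda. \tag{4}
$$
Thus $m$ may be any power of $n$, while $m^\circ$ and $1/\lambda$ may be any powers of $\log n$.

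The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. We write $Z_n=\tilde O(a_n)$ if $P(|Z_n|\le n^\epsilon a_n)\to1$ for every $\epsilon>0$.

The preliminary estimator may be any root-$n$ consistent estimator, computed from the same data and rounded to the lattice $n^{-1/2}\mathbb Z^p$. This is Le Cam's discretization (van der Vaart, 1998, Section 5.7). For large $C_0$, the estimator lies with high probability in $\Theta_n=\{\theta:\|\theta-\theta^*\|_2\le C_0n^{-1/2}\}$, which contains a bounded number of lattice points. By a union bound, it suffices to prove our statements in probability for each non-random sequence $\theta\in\Theta_n$. From now on $\theta$ is such a sequence.

## 3 Properties

### 3.1 A perturbation inequality

Suppose that $X$ is a function of $(Y,\varepsilon)$, where $Y$ is an arbitrary random element and $\varepsilon\sim N_d(0,I)$ is independent of $Y$. This representation is used only in the proofs and need not be known. Let $\partial$ denote differentiation in $\varepsilon$, and let $L=\sum_a(\partial_a^2-\varepsilon_a\partial_a)$ be the Ornstein–Uhlenbeck operator.

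- **C.1** For each $C_0$ there is $C_1$ such that the following holds for all large $n$, all $j$ and all $\theta\in\Theta_n$. The score $u_j(\theta)$ is twice continuously differentiable in $\varepsilon$. The Euclidean norms of $u_j(\theta)$, $\partial u_j(\theta)$, $\partial^2u_j(\theta)$ and $Lu_j(\theta)$ have $L^s$-norm at most $C_1s^{C_1}$ for every $s\ge1$. Moreover, $\|u_j(\theta)-u_j(\theta^*)\|_{L^4}\le C_1n^{-1/2}$.

Under C.1, $\hat w$ exists with probability tending to one (Lemma A.2). For fixed $w$, define the $m\times m$ matrices
$$
\hat\Gamma(w)_{jk}=E_{F_n}\{\partial c_j(\theta,w)^T\partial c_k(\theta,w)\},\qquad \Gamma(w)=E\hat\Gamma(w).
$$
They measure how much the left side of (2) moves when the data are perturbed. Put
$$
\mathcal T=\mathrm{tr}\{\hat S_{\hat{\mathcal E}}^{-1}\hat\Gamma_{\hat{\mathcal E}}(\hat w)\}\ge0 .
$$
This is an analogue of the trace in Takeuchi's (1976) information criterion. The next lemma bounds it for finite $n$, whatever the size of the active set.

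**Lemma 3.1.** *Assume C.1. Let $\mathcal W\subset\mathbb R^m$ be non-empty, compact and non-random, and let $\Omega$ be the event that $\hat w$ exists and lies in the interior of $\mathcal W$. Then*
$$
E(\mathcal T I_\Omega)\le n\,E\sup_{w\in\mathcal W}E_{F_n}L\ell(\theta,w). \tag{5}
$$

*Proof.* Let $\tilde\varepsilon^{(1)},\dots,\tilde\varepsilon^{(n)}$ be new independent standard normal vectors. For $t>0$, keep $Y^{(i)}$ and replace $\varepsilon^{(i)}$ by $e^{-t}\varepsilon^{(i)}+(1-e^{-2t})^{1/2}\tilde\varepsilon^{(i)}$. The new sample has the same law as the original one. We mark quantities computed from it by a superscript $t$.

Let $\tilde w$ be a measurable minimizer of $\hat Q$ over $\mathcal W$ that equals $\hat w$ on $\Omega$, and set
$$
R_t=\hat Q^t(\tilde w)-\min_{\mathcal W}\hat Q^t\ge0 .
$$
The minima of $\hat Q^t$ and $\hat Q$ over $\mathcal W$ have the same expectation, so $ER_t=E\{\hat Q^t(\tilde w)-\hat Q(\tilde w)\}$.

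Given the original sample, $\hat S^t$ has mean $E_{F_n}e^{tL}S(\theta)$. By C.1 the entries of $S(\theta)$ have two square-integrable derivatives, so $(e^{tL}S-S)/t\to LS$ in $L^2$. Since $\ell$ is linear in $S$ and $\tilde w$ is bounded,
$$
\lim_{t\downarrow0}ER_t/t\le E\sup_{w\in\mathcal W}E_{F_n}L\ell(\theta,w). \tag{6}
$$

We now bound $R_t$ from below on $\Omega$. Almost surely, $\hat c^t(\hat w)-\hat c(\hat w)=\sqrt{2t}\,G+o(\sqrt t)$, where
$$
G_j=n^{-1}\sum_i\{\partial c_j^{(i)}(\theta,\hat w)\}^T\tilde\varepsilon^{(i)} .
$$
Given the original sample, $G\sim N_m(0,\hat\Gamma(\hat w)/n)$. Let $h$ vanish outside $\hat{\mathcal E}$, with $h_{\hat{\mathcal E}}=\sqrt{2t}\,\hat S_{\hat{\mathcal E}}^{-1}G_{\hat{\mathcal E}}$. For small $t$, the vector $\hat w+h$ lies in $\mathcal W$ and has the same signs as $\hat w$. By (2),
$$
\begin{aligned}
R_t\ge\hat Q^t(\hat w)-\hat Q^t(\hat w+h)&=h^T\{\hat c^t(\hat w)-\hat c(\hat w)\}-\tfrac12h^T\hat S^th\\
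&=t\,G_{\hat{\mathcal E}}^T\hat S_{\hat{\mathcal E}}^{-1}G_{\hat{\mathcal E}}+o(t).
\end{aligned}
$$
The last quadratic form has conditional mean $\mathcal T/n$. Fatou's lemma and (6) give (5). ∎

Since $E\,LS(\theta)=0$, the supremum in (5) is that of a centered empirical process. This is the source of the order $\sqrt{n\log m}$.

### 3.2 Size of the composition rule

To compare $\mathcal T$ with $N$, we suppose that each coordinate of $X$ carries some noise of its own.

- **C.2** Each $X_a$ is a function of $(Y,\varepsilon_a)$. The $j$th sub-likelihood involves only the coordinates in a non-empty set $B_j\subseteq\{1,\dots,d\}$. For a fixed $r$, each $B_j$ has at most $r$ elements and no set occurs more than $r$ times.

The law of $Y$ is unrestricted, so C.2 allows random effects, factor models and spatial fields with a nugget. Let $E_a$ denote integration over $\varepsilon_a$, and let $\Delta_T=\prod_{a\in T}(I-E_a)$, as in the decomposition of Hoeffding (1948).

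- **C.3** There is $\kappa_0>0$ such that, at $\theta^*$,
$$
\|\Delta_T\{u_j^T(u_j-v)\}\|_{L^2}\ge\kappa_0V_{jj}
$$
for every $j$, every non-empty $T\subseteq B_j$, and every $p$-vector $v\in L^4$ that is a function of $Y$ and $(\varepsilon_a)_{a\notin T}$.

Condition C.3 is checked one sub-likelihood at a time. Note that $u_j^T(u_j-v)=\|u_j-v/2\|_2^2-\|v/2\|_2^2$. For $r=1$, the condition therefore says that the law of $u_j$ given $Y$ is not concentrated near a sphere. Sections 4.2 and 4.3 verify it for marginal and pairwise normal scores.

**Theorem 3.2.** *Under Conditions C.1–C.3,*
$$
N=O_p\big(K^{20r+10}\sqrt{n\log m}\big).
$$
*In particular $N=\tilde O(\sqrt n)$, and $N=O_p(\sqrt{n\log m})$ if $m^\circ$ and $1/\lambda$ are bounded.*

*Proof.* Apply Lemma 3.1 with $\mathcal W=\{\|w\|_1\le K\}$. The variables
$$
LS_{jk}=u_j^TLu_k+u_k^TLu_j+2\sum_a\partial_au_j^T\partial_au_k
$$
are centered and satisfy the moment bound of Lemma A.1. Hence
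$$
E(\mathcal TI_\Omega)\le CK^2\sqrt{n\log m}. \tag{7}
$$

Let $\Omega'\subseteq\Omega$ be the event on which, in addition, all entries of $\hat S-V$ and of $\hat\Gamma(w)-\Gamma(w)$, $w\in\mathcal W$, are at most $n^{-0.45}$ in absolute value. The entries of the latter matrix are bounded by
$$
(1+K)^2\max_{j,k,j',k'}|(E_{F_n}-E)\,\partial S_{jk}^T\partial S_{j'k'}| .
$$
Lemmas A.1 and A.2 therefore give $P(\Omega')\to1$. We work on $\Omega'$ with $n$ large.

For $j\in\hat{\mathcal E}$, (2) and the Cauchy–Schwarz inequality give $K^{-1}\le\lambda\le CK\hat S_{jj}^{1/2}$. Hence $V_{jj}\ge\kappa K^{-4}$. By Lemma A.3, there is $A\subseteq\hat{\mathcal E}$ with
$$
|A|=k:=\lfloor\min(\kappa K^{-20r}N,\ n^{3/4})\rfloor,\qquad \mathrm{tr}\,\Gamma_A(\hat w)^{1/2}\ge\kappa K^{-4}k .
$$
Let $\gamma_l$ and $\hat\gamma_l$ be the ordered eigenvalues of $\Gamma_A=\Gamma_A(\hat w)$ and $\hat\Gamma_A=\hat\Gamma_A(\hat w)$. By the Hölder and Hoffman–Wielandt inequalities,
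$$
|\mathrm{tr}\,\hat\Gamma_A^{1/2}-\mathrm{tr}\,\Gamma_A^{1/2}|\le\sum_l|\hat\gamma_l-\gamma_l|^{1/2}\le k^{3/4}\|\hat\Gamma_A-\Gamma_A\|_F^{1/2}\le k^{5/4}n^{-0.225}.
$$
As $k\le n^{3/4}$, this is $o(K^{-4})k$.

For every vector $g$ we have $g_{\hat{\mathcal E}}^T\hat S_{\hat{\mathcal E}}^{-1}g_{\hat{\mathcal E}}\ge g_A^T\hat S_A^{-1}g_A$. Together with the Cauchy–Schwarz inequality for traces, this gives, for $k\ge1$,
$$
\mathcal T\ge\mathrm{tr}(\hat S_A^{-1}\hat\Gamma_A)\ge\frac{(\mathrm{tr}\,\hat\Gamma_A^{1/2})^2}{\mathrm{tr}\,\hat S_A}\ge\kappa K^{-8}k .
$$
By (7), $E(kI_{\Omega'})\le CK^{10}\sqrt{n\log m}$. This is $o(n^{3/4})$, so the cap $n^{3/4}$ in the definition of $k$ is inactive with probability tending to one. Markov's inequality completes the proof. ∎

The theorem makes no assumption on $w^*$. When $w^*$ is spread out, there is a lower bound of nearly the same order.

**Corollary 3.3.** *Assume C.1–C.3. Suppose that $K$ is bounded, and that $q$ and the smallest eigenvalue of $V$ are bounded away from zero.*

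*(i) If $\|w^*\|_2^2=O(n^{-1/2})$, then $\sqrt{n/\log m}=O_p(N)$ and $N=O_p(\sqrt{n\log m})$.*

*(ii) If $\|w^*\|_2^2=o\{(n\log m)^{-1/2}\}$, then $\|\hat w-w^*\|_1=\|\hat w\|_1+\|w^*\|_1-o_p(1)$.*

*Proof.* By Lemma A.2, $\|\hat w-w^*\|_2^2=O_p(\sqrt{\log m/n})$ and $C\|\hat w\|_1^2\ge\hat w^TV\hat w=q+o_p(1)$. Part (i) follows from $\|\hat w\|_1^2\le N\|\hat w\|_2^2$ and Theorem 3.2. Part (ii) follows from $\|w^*_{\hat{\mathcal E}}\|_1\le\sqrt N\|w^*\|_2=o_p(1)$. ∎

In case (ii), the empirical and population rules are asymptotically as far apart in $\ell_1$ as their norms allow. They nevertheless define nearly the same composite score, because $(\hat w-w^*)^TV(\hat w-w^*)\to0$ in probability. For $p=1$, it follows from (3) that their Godambe informations $\{\mathrm{diag}(V)^Tw\}^2/w^TVw$ have ratio tending to one. There is no conflict with the $\ell_1$-consistency in Theorem 3.3 of Huang and Ferrari (2017), whose hypotheses include convergence of $\hat S$ in operator norm.

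## 4 Examples for special families of models

### 4.1 Common location with arbitrary covariance

Let $X\sim N_m(\theta^*1_m,\Sigma)$ with $\Sigma$ non-singular, and let $u_j(\theta)=(X_j-\theta)/\Sigma_{jj}$. Choose units so that $\min_j\Sigma_{jj}=1$. Then $\max_jV_{jj}=1$ and $m^\circ=m^*=1_m^T\Sigma^{-1}1_m\ge1$. In this model C.2 and C.3 can be dropped, so that $\Sigma$ may be arbitrarily close to singular.

**Theorem 4.1.** *Suppose that $|q-4\lambda|\ge\delta\lambda$ for a fixed $\delta>0$. This holds with $\delta=2$ whenever $\lambda\le1/8$. Then*
$$
N=O_p\big(\lambda^{-1}\sqrt{m^*n\log m}\big).
$$

*Proof.* The population version of (2), together with (3), gives
$$
q+\lambda\|w^*\|_1=\mathrm{diag}(V)^Tw^*\le\sqrt{m^*q}. \tag{8}
$$
For an index with $V_{jj}=1$, it also gives $1-\lambda\le(Vw^*)_j\le\sqrt q$. Hence $q>6\lambda$ when $\lambda\le1/8$.

Write the vector of scores as $V^{1/2}\varepsilon+(\theta^*-\theta)\,\mathrm{diag}(V)$, so that C.1 holds. We apply Lemma 3.1 with
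$$
\mathcal W=\{w:\ \|w\|_1\le\|w^*\|_1+1,\ \ (w-w^*)^TV(w-w^*)\le n^{-2/5}\}.
$$
By Lemma A.2, both $Q(\hat w)-Q(w^*)$ and $(\hat w-w^*)^TV(\hat w-w^*)$ are $\tilde O(n^{-1/2})$. By (3), the values of $E\ell(\theta^*,\cdot)$ at $\hat w$ and $w^*$ then differ by $\tilde O(n^{-1/4})$, and so do $\|\hat w\|_1$ and $\|w^*\|_1$. Thus $P(\Omega)\to1$.

*Step 1: the left side of (5).* Let $a$ be a column of $V^{1/2}$, and write $w=\hat w$. The derivative of $c_j(\theta,w)$ in the corresponding coordinate of $\varepsilon$ is $(2a_j-a^Tw)u_j(\theta)-a_ju(\theta,w)$. Therefore
$$
\hat\Gamma_{\hat{\mathcal E}}(w)=\sum_aM_a^T\hat S_{\hat{\mathcal E}}M_a,\qquad M_a=D_a-w_{\hat{\mathcal E}}a_{\hat{\mathcal E}}^T,
$$
where $D_a$ is diagonal with entries $2a_j-a^Tw$, $j\in\hat{\mathcal E}$.

Every real square matrix satisfies $\|M\|_F^2\ge\mathrm{tr}(M^2)$, and the right side is invariant under similarity. This observation, which also yields Fiedler's (1961) inequality for Hadamard products, removes $\hat S$ from the problem:
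$$
\mathcal T=\sum_a\|\hat S_{\hat{\mathcal E}}^{1/2}M_a\hat S_{\hat{\mathcal E}}^{-1/2}\|_F^2\ge\sum_a\mathrm{tr}(M_a^2).
$$
Direct calculation gives
$$
\mathrm{tr}(M_a^2)=\sum_{j\in\hat{\mathcal E}}(2a_j-a^Tw)^2-4\sum_jw_ja_j^2+3(a^Tw)^2 .
$$
Since $\sum_aaa^T=V$ and $\|w\|_1\le K$, we obtain
$$
\mathcal T\ge\sum_{j\in\hat{\mathcal E}}\nu_j-4K,\qquad \nu_j=4V_{jj}-4(Vw)_j+w^TVw\ge0 .
$$

By (2) and Lemma A.2, $\nu_j=q+4\lambda\,\mathrm{sign}(w_j)+\tilde O(n^{-1/4})$, uniformly in $j\in\hat{\mathcal E}$. The hypothesis implies $|q\pm4\lambda|\ge\delta(q+4\lambda)/(\delta+8)$. Since $\nu_j=|\nu_j|$, with probability tending to one
$$
\mathcal T\ge\kappa(q+4\lambda)N-4K, \tag{9}
$$
where $\kappa$ depends only on $\delta$.

*Step 2: the right side of (5).* We have
$$
LS_{jk}(\theta)-LS_{jk}(\theta^*)=(\theta-\theta^*)\{V_{jj}u_k(\theta^*)+V_{kk}u_j(\theta^*)\},
$$
so replacing $\theta$ by $\theta^*$ changes the right side of (5) by at most $n^{o(1)}$. At $\theta^*$, $\ell$ is a quadratic form in $\varepsilon$, and hence $L\ell=-2(\ell-E\ell)$. With $v=u(\theta^*,w^*)$ and $h=u(\theta^*,w-w^*)$,
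$$
E_{F_n}L\ell(\theta^*,w)=(E_{F_n}-E)\Big\{2\sum_jw_ju_j(u_j-v)+v^2-h^2\Big\}.
$$

The population version of (2) gives $E(u_j-v)^2\le q+2\lambda$. Apply Lemma A.1 to the variables $u_j(u_j-v)/\sqrt{q+2\lambda}$. With (8), this bounds the expected supremum of the first term by
$$
C(\|w^*\|_1+1)\sqrt{(q+2\lambda)\log m/n}\le C(q+2\lambda)\lambda^{-1}\sqrt{m^*\log m/n}.
$$
The second term does not depend on $w$ and has mean zero. For the third, take $b=n^{-1/8}$ and note that
$$
(E-E_{F_n})h^2\le(E-E_{F_n})(h^2\wedge b^2)+Eh^4/b^2 .
$$
On $\mathcal W$ we have $Eh^4/b^2\le3n^{-11/20}$. The map $x\mapsto x^2\wedge b^2$ is $2b$-Lipschitz. By symmetrization and contraction (Ledoux and Talagrand, 1991), the truncated process has expected supremum at most $CbK\sqrt{\log m/n}$. Both bounds are $o(n^{-1/2})$.

Hence $E(\mathcal TI_\Omega)\le C(q+2\lambda)\lambda^{-1}\sqrt{m^*n\log m}$. The theorem follows from (9) and Markov's inequality. ∎

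The hypothesis excludes very little. Write $q_\lambda$ to show the dependence on the penalty. For $\lambda>\lambda'$, the equality in (8) and the population version of (2) give $q_\lambda\le w_\lambda^{*T}Vw^*_{\lambda'}\le(q_\lambda q_{\lambda'})^{1/2}$. So $q_\lambda$ is non-increasing, and the equation $q_\lambda=4\lambda$ has at most one root.

### 4.2 Exchangeable normal variates

Let $\Sigma=\tau I_m+\rho1_m1_m^T$, where $\tau=1-\rho$ and $\rho,\lambda\in(0,1)$ are fixed. Here $m^*\le1/\rho$, and every element of $w^*$ equals $(1-\lambda)/\{1+\rho(m-1)\}$. Define
$$
W_0=\frac{1-\lambda}{\rho},\qquad s^2=2\tau^2+(2-W_0)^2\rho\tau,\qquad \beta=\frac{\tau W_0}{s}.
$$
Let $\bar\Phi$ be the standard normal survival function, and put $\psi(x)=\int_x^\infty\bar\Phi(y)\,dy$.

**Theorem 4.2.** *Suppose that $m/\sqrt n$ is bounded away from zero, and let $x_n$ solve $\psi(x_n)=\beta\sqrt n/m$. Then $N/\{m\bar\Phi(x_n)\}\to1$ in probability. In particular, if $m/\sqrt n\to\infty$, then*
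$$
\frac{N}{\sqrt{2n\log(m/\sqrt n)}}\to\beta\quad\text{in probability.}
$$

*Proof.* Write $u_j(\theta)=z+e_j$, where $z=\sqrt\rho\,Y+\theta^*-\theta$, $Y\sim N(0,1)$ and $e_j=\sqrt\tau\,\varepsilon_j$. Conditions C.1 and C.2 hold with $r=1$. Condition C.3 holds because $\mathrm{var}\{(e_j+x)^2\}\ge2\tau^2$ for every real $x$. Put $W=1_m^T\hat w$. Theorem 3.2 and Lemma A.2 give
$$
N=\tilde O(n^{1/2}),\qquad\|\hat w\|_2^2=\tilde O(n^{-1/2}),\qquad W-W_0=\tilde O(n^{-1/4}). \tag{10}
$$

*Step 1: a thresholding formula.* Expanding the product in $c_j$ gives $\hat c_j(\hat w)=\mu+\zeta_j+\eta_j-\tau\hat w_j$, where $\mu$ does not depend on $j$ and
$$
\begin{aligned}
\zeta_j&=E_{F_n}\{e_j^2-\tau+(2-W_0)ze_j\},\\
\eta_j&=(W_0-W)E_{F_n}(ze_j)-\{(E_{F_n}ee^T-\tau I)\hat w\}_j .
\end{aligned}
$$
By Lemma A.1, $\max_j|\zeta_j|$ and $\max_j|\eta_j|$ are $\tilde O(n^{-1/2})$.

By (10), some element of $\hat w$ is positive with probability tending to one, and then (2) gives $\mu\ge\lambda-o_p(1)$. A negative element would have $\hat c_j(\hat w)>0$, contrary to (2). Define $\hat y$ by $s\hat y/\sqrt n=\lambda-\mu$. With probability tending to one, (2) becomes
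$$
\tau\hat w_j=(\zeta_j+\eta_j-s\hat y/\sqrt n)_+,\qquad 1\le j\le m. \tag{11}
$$

*Step 2: removing $\eta$.* The singular values of an $n\times k$ standard normal matrix, $k\le n$, lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). By a union bound, all principal sub-matrices of $E_{F_n}ee^T-\tau I$ of size at most $n^{0.51}$ have operator norm $\tilde O(n^{-0.245})$, uniformly.

Apply this to $\hat{\mathcal E}\cup B$, where $B$ is any set of $\lceil n^{1/4}\rceil$ indices. By (10), $\sum_{j\in B}\eta_j^2=\tilde O(n^{-0.99})$ uniformly in $B$. Hence, with probability tending to one, at most $n^{1/4}$ indices have $|\eta_j|>sn^{-0.6}$. The sum of $|\eta_j|$ over these indices is $o_p(1)$.

Define
$$
\Psi(y)=\sum_j(\zeta_j-sy/\sqrt n)_+,\qquad M(y)=\#\{j:\zeta_j>sy/\sqrt n\}.
$$
From (10) and (11),
$$
\begin{aligned}
\Psi(\hat y+n^{-0.1})-o_p(1)&\le\tau W_0\le\Psi(\hat y-n^{-0.1})+o_p(1),\\
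M(\hat y+n^{-0.1})-n^{1/4}&\le N\le M(\hat y-n^{-0.1})+n^{1/4}.
\end{aligned} \tag{12}
$$

*Step 3: counting.* Condition on $Y^{(1)},\dots,Y^{(n)}$, and let $\hat\rho=E_{F_n}z^2=\rho+O_p(n^{-1/2})$. The $\zeta_j$ are then independent. By rotation invariance, each is distributed as the average of $n$ independent copies of $e_1^2-\tau+(2-W_0)\hat\rho^{1/2}e_1$. This variable has variance $s^2+O_p(n^{-1/2})$, and its moment generating function is bounded near zero, uniformly for $\hat\rho\le 1$. Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) gives
$$
P(\zeta_j>sy/\sqrt n\mid Y^{(1)},\dots,Y^{(n)})=\bar\Phi(y)\{1+o_p(1)\}
$$
uniformly in $|y|\le n^{0.1}$. By the Cauchy–Schwarz inequality, the upper tail beyond this range contributes at most $\exp(-\kappa n^{0.2})$ to the first two moments of $\zeta_j$. This is negligible even after multiplication by $m$.

We have $-C\le x_n\le C\sqrt{\log m}$. On any half-line $[-C,\infty)$, both $-(\log\psi)'(y)$ and $-(\log\bar\Phi)'(y)$ lie between positive multiples of $1+|y|$.

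Take a non-random $y$ with $|y-x_n|\le1/(1+|x_n|)$. Then $m\psi(y)\asymp\sqrt n$ and $m\bar\Phi(y)\ge\kappa\sqrt n$. The conditional mean of $\Psi(y)$ is $ms\psi(y)n^{-1/2}\{1+o_p(1)\}$, and its conditional variance is $O_p\{m\psi(y)/n\}=o_p(1)$. The count $M(y)$ is conditionally binomial. Therefore
$$
\Psi(y)=\tau W_0\frac{\psi(y)}{\psi(x_n)}+o_p(1),\qquad M(y)=m\bar\Phi(y)\{1+o_p(1)\}. \tag{13}
$$

Apply (13) at $y=x_n\pm\epsilon/(1+|x_n|)$ for a small fixed $\epsilon$. At these points $\psi(y)/\psi(x_n)$ is bounded away from one. Since $\Psi$ is non-increasing, the first line of (12) gives $(1+|x_n|)(\hat y-x_n)\to0$ in probability. At the same points $\bar\Phi(y)/\bar\Phi(x_n)=1+O(\epsilon)$. Since $M$ is non-increasing, the second line of (12) gives $N/\{m\bar\Phi(x_n)\}\to1$.

If $m/\sqrt n\to\infty$, then $x_n\sim\{2\log(m/\sqrt n)\}^{1/2}$ and $\bar\Phi(x_n)\sim x_n\psi(x_n)$. This proves the last statement. ∎

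The behavior changes at $m\asymp\sqrt n$. If $m/\sqrt n$ has a finite positive limit, the T-Step keeps a fraction of the scores strictly between zero and one. Beyond that point, further candidates increase $N$ only logarithmically. For $\rho=\lambda=1/2$, $n=10^4$ and $m=10^6$, the formula gives about 230 terms, against the rank bound of 10,000.

As $\rho\to0$ we have $\beta\sim\rho^{-1/2}$ for each fixed $\lambda$, while $m^*\to1/\rho$ as $m\to\infty$. Taking $m\ge n$ shows that the order $\sqrt{m^*n\log m}$ in Theorem 4.1 cannot be improved. It also shows that, for weakly correlated scores, the tuning constant has almost no effect on the number of terms.

### 4.3 Pairwise likelihood for covariances

Let $X\sim N_d(0,\Sigma(\theta^*))$ have unit variances and correlations $\sigma_{ab}(\theta)=\exp\{-\theta\,d(a,b)\}$, where $d(a,b)$ is a distance and $\theta^*>0$ is fixed. Suppose that $\Sigma(\theta^*)\succeq\tau I$ for a fixed $\tau>0$. Then $X=Y+\sqrt\tau\,\varepsilon$ with $Y$ normal. Writing $\sigma=\sigma_{ab}$, the score of the pair $(a,b)$ is
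$$
u_{ab}=-\frac{d(a,b)\,\sigma}{(1-\sigma^2)^2}\,g,\qquad g=\sigma(1-\sigma^2)+(1+\sigma^2)X_aX_b-\sigma(X_a^2+X_b^2).
$$
Since $\sigma_{ab}(\theta^*)\le1-\tau$, the coefficients and their derivatives in $\theta$ are uniformly bounded on $\Theta_n$. So C.1 and C.2 hold with $r=2$.

Condition C.3 is invariant under scaling of the score, so we check it for $g$. There are two cases.

If $T=\{a,b\}$, then $g(g-v)$ is a quartic in $(\varepsilon_a,\varepsilon_b)$ in which $\varepsilon_a^2\varepsilon_b^2$ has coefficient at least $\tau^2$. Projecting on $(\varepsilon_a^2-1)(\varepsilon_b^2-1)$ gives $\|\Delta_T\{g(g-v)\}\|_{L^2}\ge2\tau^2$.

If $T=\{a\}$, write $g-v/2=\alpha_2\varepsilon_a^2+\alpha_1\varepsilon_a+\alpha_0$. On the circle $\alpha_1^2+\alpha_2^2=1$, the variance of $(g-v/2)^2$ over $\varepsilon_a$ is continuous and positive, and it tends to infinity uniformly as $|\alpha_0|\to\infty$. By homogeneity, this variance is always at least $\kappa(\alpha_1^2+\alpha_2^2)^2$. Finally, $\alpha_1=\sqrt\tau\{(1+\sigma^2)X_b-2\sigma Y_a\}$ has variance at least $\tau^2$.

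Thus Theorem 3.2 applies whenever (4) holds. Consider in particular the equicorrelated model of Cox and Reid (2004), with $\sigma_{ab}(\theta^*)=\rho$ and $Y_a=\sqrt\rho\,Z$. By symmetry and concavity, the supremum defining $m^\circ$ is attained at a constant vector. Hence
$$
m^\circ\le V_{jj}^2/\mathrm{var}\{E(u_j\mid Z)\},
$$
which is bounded because $E(g\mid Z)=\rho(1-\rho)^2(Z^2-1)$. Also $V\succeq\kappa I$, because the term $\varepsilon_a\varepsilon_b$ occurs only in $u_{ab}$.

For fixed $\lambda<\min(1,V_{jj})$, all $m=d(d-1)/2$ pairs have the same positive population weight, of order $1/m$, and $q$ is bounded away from zero. By Corollary 3.3, the T-Step keeps $n^{1/2+o(1)}$ pairs as soon as $d\ge n^{1/4}$.

### 4.4 Angular data

Condition C.3 cannot be omitted from Theorem 3.2. Let $X_1,\dots,X_m$ be angles with von Mises margins proportional to $\exp(\theta_1\cos x+\theta_2\sin x)$, and let $\theta^*=0$. Suppose that the angles all coincide with probability $\rho\in(0,1)$ and are otherwise independent.

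Here $p=2$ and $u_j(0)=(\cos X_j,\sin X_j)^T$. Conditions C.1 and C.2 hold on taking $X_j=2\pi\bar\Phi(\varepsilon_j)$ in the independent case. Condition C.3 fails because $u_j(0)$ lies on a circle. The matrix $V=(1-\rho)I_m+\rho1_m1_m^T$ is the same as in Section 4.2, and hence so are $Q$ and $w^*$.

**Proposition 4.3.** *If $m\ge5n$, $0<\lambda<1$ and the T-Step is computed at $\theta^*$, then $N\ge\{1-\rho-o_p(1)\}\,np$.*

*Proof.* Let $n_0$ be the number of observations with independent angles, so that $n_0/n\to1-\rho$ in probability. Stack their scores in a $2n_0\times m$ matrix $G$. With $W=1_m^Tw$,
$$
\hat Q(w)=\frac{n-n_0}{2n}W^2-W+\lambda\|w\|_1+\frac{\|Gw\|_2^2}{2n}\ \ge\ \frac{n-n_0}{2n}W^2-(1-\lambda)W .
$$
Equality holds exactly when $w\ge0$ and $Gw=0$.

The columns of $G$ are independent and symmetrically distributed, and their law gives no mass to any hyperplane. By Wendel's (1962) theorem, their convex hull misses the origin with conditional probability $P\{\mathrm{Bin}(m-1,1/2)<2n_0\}$, which tends to zero.

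When the convex hull contains the origin and $n_0<n$, the minimum of the lower bound is attained. Every minimizer of $\hat Q$ is then a non-zero solution of $Gw=0$. Any $2n_0$ columns of $G$ are almost surely linearly independent, so $N>2n_0$. ∎

Two models with identical population criteria can therefore lead to about $\sqrt n$ terms in one case and almost $np$ in the other.

## 5 Conclusion and final remarks

When the information is bounded or grows slowly, the T-Step returns a sparse rule whether or not the population rule is sparse. Under our conditions, the trace in Lemma 3.1 grows at least in proportion to the number of selected scores. It is also bounded in mean by $n$ times the supremum of an empirical process over an $\ell_1$-ball. The number of terms is therefore at most $n^{1/2+o(1)}$. For $m\ge np$, each evaluation of the selected equations needs at most $n^{3/2+o(1)}$ score evaluations, compared with the $n^2p$ allowed by the rank bound.

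Several points are left open. The power of $K$ in Theorem 3.2 has not been optimized; Theorem 4.1 suggests that the right dependence on the information is $\sqrt{m^\circ}$. We do not know whether the exceptional value of $\lambda$ in Theorem 4.1 is real or an artifact of the proof. The argument uses a rounded preliminary estimator, and it requires smoothness in the data, so it does not cover discrete responses. Finally, our results concern the selected rule. They do not give the distribution of the estimator obtained when the same sample is reused to solve the equations.

## Appendix

This appendix proves the three lemmas used in Sections 3 and 4. Assumption (4) is in force throughout.

**Lemma A.1.** *Let $g_1,\dots,g_J$, with $J\le m^4$, be functions of $(Y,\varepsilon)$ satisfying $\|g_l\|_{L^s}\le Cs^C$ for all $s\ge1$. Then $E\max_l|(E_{F_n}-E)g_l|=O(\sqrt{\log m/n})$.*

*Proof.* Let $M$ be the largest of the $nJ$ sample values $|g_l^{(i)}|$. Lemma 8 of Chernozhukov et al. (2015) bounds the expectation by a universal multiple of
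$$
\max_l\|g_l\|_{L^2}\sqrt{\log(2J)/n}+\|M\|_{L^2}\log(2J)/n .
$$
With $s=2+\log(nJ)$, we have $\|M\|_{L^2}\le(nJ)^{1/s}Cs^C=n^{o(1)}$. The second term is therefore $o(n^{-1/2})$. ∎

**Lemma A.2.** *Under C.1, $D_n:=\max_{j,k}|\hat S_{jk}-V_{jk}|=O_p(\sqrt{\log m/n})$. With probability tending to one, $\hat Q$ attains its minimum, $\|\hat w\|_1<K$, and*
$$
\tfrac12(\hat w-w^*)^TV(\hat w-w^*)\le Q(\hat w)-Q(w^*)\le3K^2D_n .
$$

*Proof.* The entries of $ES(\theta)-V$ are $O(n^{-1/2})$ by C.1, so the first claim follows from Lemma A.1.

We have $Q(w)\ge\lambda\|w\|_1-m^\circ/2$. Hence $\|w^*\|_1<K/2$, and $Q\ge1$ on the sphere $\|w\|_1=K$. On the ball $\|w\|_1\le K$ we have $|\hat Q-Q|\le\frac32K^2D_n=o_p(1)$. With probability tending to one, $\hat Q$ thus exceeds $\hat Q(0)=0$ on the sphere. By convexity it attains its minimum, and does so only inside the ball.

The right-hand inequality follows from $\hat Q(\hat w)\le\hat Q(w^*)$. The left-hand one holds because $w^*$ minimizes $Q$, which is the sum of $\frac12w^TVw$ and a convex function. ∎

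**Lemma A.3.** *Assume C.1–C.3 and fix $\kappa_1>0$. There is $\kappa>0$ such that the following holds for large $n$. Let $\|w\|_1\le K$, and let $\mathcal E$ be a set of indices with $V_{jj}\ge\kappa_1K^{-4}$. For every integer $0\le k\le\kappa K^{-20r}|\mathcal E|$, there is $A\subseteq\mathcal E$ with $|A|=k$ and*
$$
\mathrm{tr}\,\Gamma_A(w)^{1/2}\ge\kappa K^{-4}k .
$$

*Proof.* We may assume $k\ge1$. Scores without an argument are evaluated at $\theta^*$.

We first approximate $v=u(\theta^*,w)$ by a function of $Y$ and a few coordinates of $\varepsilon$. Put $\omega_a=\sum_{j:a\in B_j}|w_j|$, so that $\sum_a\omega_a\le rK$. Let $H=\{a:\omega_a>\eta K^{-19}\}$, where $\eta$ is a small constant. Then $|H|\le rK^{20}/\eta$.

Let $\bar v=E(v\mid Y,\varepsilon_H)$. By the Gaussian Poincaré inequality,
$$
\|v-\bar v\|_{L^2}^2\le\sum_{a\notin H}\|\partial_av\|_{L^2}^2\le C\sum_{a\notin H}\omega_a^2\le C\eta K^{-18}.
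$$
Hölder's inequality then gives
$$
\|u_j^T(v-\bar v)\|_{L^2}^2\le\|u_j\|_{L^8}^2\,\|v-\bar v\|_{L^4}\,\|v-\bar v\|_{L^2}\le C\eta^{1/2}K^{-8}.
$$
Set $\phi_j=u_j^T(u_j-\bar v)$. Since $c_j(\theta^*,w)=u_j^T(u_j-v)$, Condition C.1 gives
$$
\|c_j(\theta,w)-\phi_j\|_{L^2}\le C\eta^{1/4}K^{-4}+CKn^{-1/2}\le\tfrac12\kappa_0\kappa_1K^{-4} \tag{14}
$$
for small enough $\eta$ and large $n$.

Next we choose $A$. Let $T_j=B_j\setminus H$. By C.2, any given set equals $T_j$ for at most $r(|H|+1)^r\le CK^{20r}$ indices $j$. If $\kappa$ is small enough, there are at least $2k$ distinct sets $T_j$ with $j\in\mathcal E$. Choose $A$ of size $k$ so that the sets $T_j$, $j\in A$, are distinct and non-empty.

For $j\in A$, Condition C.3 gives $\|\Delta_{T_j}\phi_j\|_{L^2}\ge\kappa_0\kappa_1K^{-4}$. Let $\chi_j=\Delta_{T_j}\phi_j/\|\Delta_{T_j}\phi_j\|_{L^2}$. This is a function of $(Y,\varepsilon_H,\varepsilon_{T_j})$ with $E_a\chi_j=0$ for every $a\in T_j$. In particular $E(\chi_j\mid Y)=0$. For $j\ne l$, integrating over a coordinate that belongs to exactly one of $T_j$ and $T_l$ shows that $E\chi_j\chi_l=0$.

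Let $P$ be the $k\times k$ matrix with entries $P_{jl}=E\{\chi_jc_l(\theta,w)\}$. By the Poincaré and Bessel inequalities, for every $\alpha\in\mathbb R^k$,
$$
\alpha^T\Gamma_A(w)\alpha\ge E\,\mathrm{var}\{\alpha^Tc_A(\theta,w)\mid Y\}\ge\|P\alpha\|_2^2 .
$$
Hence $\mathrm{tr}\,\Gamma_A(w)^{1/2}\ge\mathrm{tr}\,(P^TP)^{1/2}\ge\mathrm{tr}\,P$. Finally, $E\chi_j\phi_j=\|\Delta_{T_j}\phi_j\|_{L^2}$, so (14) gives $P_{jj}\ge\frac12\kappa_0\kappa_1K^{-4}$ for every $j\in A$. ∎
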